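# The Uncompressed Rounds of MARINA Are Necessary: A Tight Trade-off Between Synchronization and Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

The MARINA method of Gorbunov et al. (2021) finds an $\varepsilon$-stationary point of an average of $n$ smooth non-convex functions in $\mathcal O(T(1+\sqrt{\omega/(pn)}))$ rounds. Here $T=L\Delta_0/\varepsilon^2$, $\omega$ is the variance parameter of the compressor, and $p$ is the fraction of rounds in which workers synchronize by sending uncompressed gradients. We determine how far this bound can be improved by methods that, like MARINA, use the compressor as a black box and observe only the sum of its outputs. In high dimension, with $1\le S\le cT$ synchronizations, the optimal number of rounds is
$$\Theta\Big(T+\min\Big\{\frac{\omega T^2}{nS},\ \omega T\Big\}\Big).$$
The lower bound allows randomization, local steps and nonlinear encoding, and makes no span assumption. It shows that MARINA is optimal for every $p$ between $1/(n\omega)$ and $\min\{1,n/\omega\}$. With at most $T/n$ synchronizations, its $\sqrt n$ speedup is lost entirely. We also obtain the optimal complexity when the server sees $q$ partial sums and when the dissimilarity of the local gradients is bounded. All bounds match up to numerical constants.

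## 1 Introduction

Large non-convex models are usually trained on many machines, and sending gradients can take longer than computing them. A standard remedy is to pass each message through a random unbiased compressor. A compressor with variance parameter $\omega$ typically shortens messages by a factor of about $1+\omega$. It therefore saves communication only if the number of rounds grows by a smaller factor.

MARINA (Gorbunov et al., 2021) achieves such a saving for arbitrarily heterogeneous data. Its workers send compressed differences of consecutive gradients, and with probability $p$ they all send exact gradients instead. For $p\approx1/(1+\omega)$, it needs only $\mathcal O(1+\omega/\sqrt n)$ times as many rounds as gradient descent. A worker never looks at the output of its compressor, and the server needs only the sum of these outputs.

The uncompressed rounds are often regarded as the weak point of the method. DASHA (Tyurin & Richtárik, 2023) removes them and keeps the rate, but each of its workers has to remember the sum of its own compressed messages. This leaves open whether synchronization can be removed, or made rarer, without such feedback. We show that it cannot.

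**Table 1.** Rounds needed to find an $\varepsilon$-stationary point, up to numerical constants, with $T=L\Delta_0/\varepsilon^2$. "Feedback" means that workers use their own compressed messages. The lower bounds assume $1\le S\le cT$, $n$ above a numerical constant, and large dimension.

| Result | Synchronizations | Feedback | Rounds $K$ |
|---|---|---|---|
| MARINA (Gorbunov et al., 2021) | $1+pK$ on average | no | $T+T\sqrt{\omega/(pn)}$ |
| DASHA (Tyurin & Richtárik, 2023) | $1$ | yes | $T+\omega T/\sqrt n$ |
| Lower bound, Thm. 2.1 with $q=1$ | $S$ | no | $T+\omega T\min\{T/(nS),\,1\}$ |
| Upper bound, Thm. 3.1 with $q=1$ | $S$ | no | $T+\omega T\min\{T/(nS),\,1\}$ |
| Both bounds with $q=n$ | $S$ | yes | $T+\omega T\min\{T/(nS),\,1/\sqrt n\}$ |

### 1.1 Contributions

We study the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$
in which only worker $i$ can query $f_i$. The workers form $q$ groups of equal size, and the server receives the sum of the compressed messages of each group. MARINA needs only $q=1$. Let $\zeta\le\infty$ bound the dissimilarity of the local gradients. Our main result is that the optimal number of rounds with $S$ synchronizations is
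$$\Theta\Big(T\Big(1+\frac{\omega\nu}{n}\Big)\Big),\qquad\text{where}\quad \nu=\min\Big\{\frac TS,\ \frac n{\sqrt q},\ \frac\zeta\varepsilon\Big\},\tag{2}$$
whenever $\nu$ exceeds a numerical constant. The first three points below take $\zeta=\infty$.

- **Optimality of MARINA as a function of $p$.** For $q=1$, the term $\sqrt{\omega/(pn)}$ cannot be improved for any $p\in[1/(n\omega),\min\{1,n/\omega\}]$. We also find the optimal rate outside this interval (Corollary 2.1).

- **Necessity of synchronization.** Let $\omega\ge\sqrt n$ and $q\ll n$. Any method with MARINA's round complexity must synchronize $\Omega(T/\sqrt n)$ times, which is as often as MARINA does (Corollary 2.2). This holds even if a synchronization may carry unlimited information.

- **The speedup without synchronization.** With only an initial synchronization and $T\ge n$, the complexity is $\Theta(T(1+\omega/\sqrt q))$. The speedup is then set by the number of separately received sums, however many workers there are. For $q=1$ and $\omega\ge\sqrt n$, the feedback used by DASHA is worth a factor $\Theta(\sqrt n)$.

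- **Matching methods.** One algorithm with three parameter choices attains the three regimes of (2). Its workers keep no state between rounds.

### 1.2 Related Work

**Methods with compression.** QSGD (Alistarh et al., 2017) uses neither feedback nor synchronization, and it slows down on heterogeneous data. DIANA (Mishchenko et al., 2019), EF21 (Richtárik et al., 2021) and DASHA use feedback. MARINA uses synchronization, as does the recent M4 method (Begunov & Tyurin, 2026). Jiang et al. (2026) compress the increments of the STORM estimator (Cutkosky & Orabona, 2019). Our upper bounds combine these known ingredients.

**Lower bounds with compression.** Huang et al. (2022) prove an $\Omega((1+\omega)T)$ bound when the compressors may share randomness. It does not apply to the independent compressors of MARINA. He et al. (2023) treat independent compressors for convex problems and linear-span methods. Non-convex lower bounds for random sparsifiers and zero-respecting methods appear in Tyurin et al. (2024) and Tyurin (2025; 2026). We know of no earlier lower bound that trades synchronizations against compressed rounds, or that separates summed from individually observed messages in this setting.

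**Hard non-convex functions.** Randomly rotated chains and the clipping of large queries come from Carmon et al. (2020). From Arjevani et al. (2023) we take two ideas: shortening the chain to make each link noisier, and using a smooth indicator of progress. Peng et al. (2026) prove oracle lower bounds for individually smooth finite sums by a hiding construction that is related in spirit to ours.

**Distributed estimation.** Each link of our chain is a Gaussian mean estimation problem, of the kind studied by Zhang et al. (2013) and Braverman et al. (2016). Kim (2026) applies such bounds to quadratic optimization. Bounding conditional expectations of scores by information follows Barnes et al. (2020) and Barnes & Özgür (2021). Revealing all sources but one is a standard device for channels that add their inputs (Nazer & Gastpar, 2007). We combine these tools with a prior that is negatively correlated inside each group.

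### 1.3 Preliminaries

All methods start from $x^0=0$. The first two assumptions and Definition 1.1 describe the setting of Gorbunov et al. (2021).

**Assumption 1.1 (Bounded gap).** $f(0)-\inf f\le\Delta_0$.

**Assumption 1.2 (Smoothness).** Each $\nabla f_i$ is $L_i$-Lipschitz, and $\frac1n\sum_iL_i^2\le L^2$.

**Assumption 1.3 (Dissimilarity).** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. The value $\zeta=\infty$ is allowed.

**Definition 1.1 (Quantization).** A random map $\mathcal Q:\mathbb R^d\to\mathbb R^d$ is a quantization with parameter $\omega>0$ if $\mathbf E\mathcal Q(x)=x$ and $\mathbf E\|\mathcal Q(x)-x\|^2\le\omega\|x\|^2$ for all $x$. Different calls use independent randomness.

The identity satisfies this definition for every $\omega$, so a lower bound has to specify the quantization. Ours holds for all quantizations whose noise has nearly maximal differential entropy $\mathsf h$.

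**Definition 1.2 (Diffuse quantization).** A family of quantizations with parameter $\omega$, one for each $d$, is *diffuse* if, uniformly in $x\ne0$,
$$\mathsf h(\mathcal Q(x))\ge\frac d2\ln\frac{2\pi e\,\omega\|x\|^2}{d}-o(d).$$

One example is $\mathcal Q(x)\sim\mathcal N(x,\omega\|x\|^2I/d)$. Another is the sign sketch
$$\mathcal Q(x)=\sqrt{\frac\pi2}\,\frac{\|x\|}{J}\sum_{l=1}^J\operatorname{sign}(\langle\xi_l,x\rangle)\,\xi_l,\qquad J=\Big\lceil\frac{\pi d}{2\omega}\Big\rceil,\tag{3}$$
with independent $\xi_l\sim\mathcal N(0,I)$. It transmits $J$ bits and one norm (see Section A.3).

**Definition 1.3 (Methods).** Let $q$ divide $n$, and fix a partition of the workers into $q$ groups of size $b=n/q$. A method runs for at most $K$ rounds. In each round, the server sends arbitrary information to the workers and announces the type of the round. The workers then query values and gradients of their functions at adaptively chosen points. Finally, they communicate in one of two ways.

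- In a *synchronization*, each worker sends arbitrary information to the server.
- In a *compressed round*, worker $i$ chooses $v_i\in\mathbb R^d$ with $\|v_i\|\in\{0\}\cup[2^{-d},2^d]$. The server receives $\sum_{i\in G}\mathcal Q(v_i)$ for every group $G$. Nothing else about the outputs or the internal randomness of $\mathcal Q$ is available to the method.

There are at most $S$ synchronizations and at most $B$ queries per worker. All parties may use unlimited memory and shared or private randomness. At the end, the server outputs a point $\hat x$.

Some limit on the range of $\|v_i\|$ is needed, since otherwise a worker could encode all its data in the exponent of one norm. For $q=n$, the server can return each compressed message to its sender. That case therefore covers methods with feedback, such as DIANA and DASHA.

## 2 Lower Bound

Our main theorem is the lower half of (2).

**Theorem 2.1.** *There are numerical constants $c,C>0$ with the following property. Fix $L,\Delta_0,\varepsilon,\omega>0$, $\zeta\in(0,\infty]$, positive integers $n,q,S,B$ with $q\mid n$, and a diffuse family of quantizations with parameter $\omega$. Suppose that $\nu\ge C$. Then, for all sufficiently large $d$ and every method with*
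$$K\le cT\Big(1+\frac{\omega\nu}{n}\Big),$$
*there is a problem satisfying Assumptions 1.1–1.3 with $L_1=\dots=L_n=L$ on which*
$$\mathbf P\big(\|\nabla f(\hat x)\|>2\varepsilon\big)\ge\tfrac23 .$$
*In particular, $\mathbf E\|\nabla f(\hat x)\|^2>\varepsilon^2$.*

The proof is in Section B of the Appendix. The hard function is a chain in which every link is guarded by a lock. To open a lock, some worker must query a point that has constant correlation with a hidden key $\theta$. Worker $i$ sees only a share $X_i$, which is the key plus a mask of norm about $\sigma$. The masks increase the local smoothness constants by a factor $\sigma$, so the chain has about $T/\sigma$ links. We show that a typical lock costs either one synchronization or $\Omega(\omega\sigma^2/n)$ compressed rounds.

The three terms of $\nu$ are three limits on $\sigma$. The chain must have several times more than $S$ links, the average mask must stay bounded, and the masks must respect Assumption 1.3. For independent masks, the second limit would be $\sigma\le\sqrt n$. Masks that nearly cancel inside each group raise it to $n/\sqrt q$.

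The first corollary restates the theorem in terms of the fraction of uncompressed rounds.

**Corollary 2.1.** *Let $\zeta=\infty$, $T\ge n\ge C^2$ and $p\in(0,1]$. In the setting of Theorem 2.1, a method that guarantees $\mathbf E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ with at most $1+pK$ synchronizations has*
$$K=\Omega\Big(T\min\Big\{\frac1p,\ 1+\sqrt{\frac{\omega}{pn}},\ 1+\frac\omega{\sqrt q}\Big\}\Big).$$

Theorem 2.1 of Gorbunov et al. (2021) gives $K=\mathcal O(T(1+\sqrt{(1-p)\omega/(pn)}))$. The middle term above is the smallest, up to a factor of two, when $q/(n\omega)\le p\le\min\{1,n/\omega\}$. So their bound is optimal on this whole interval. The randomness of MARINA's schedule is immaterial here, because it uses at most $1+8pK$ synchronizations with probability at least $7/8$. The first term is attained by gradient descent, which ignores the compressed rounds. The third is attained in Section 3.

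**Corollary 2.2.** *For every $C'\ge1$ there is $c'>0$ such that the following holds in the setting of Theorem 2.1. Let $\zeta=\infty$ and $q\le c'n$. A method that guarantees $\mathbf E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ in $K\le C'\omega T/\sqrt n$ rounds needs a budget of $S\ge c'T/\sqrt n$ synchronizations.*

For $\omega\ge\sqrt n$ and $p=1/(1+\omega)$, MARINA uses $\mathcal O(\omega T/\sqrt n)$ rounds, of which $\mathcal O(1+T/\sqrt n)$ are synchronizations on average. It therefore meets this bound. If instead $q=1$ and $S\le T/n$, Theorem 2.1 gives $K=\Omega((1+\omega)T)$. The extra rounds then cancel the whole gain from shorter messages.

**Scope.** These results limit what can be proved for all quantizations in Definition 1.1, which is the generality in which MARINA is analyzed. A method designed for one particular compressor may do better, for example by replaying its random seed. RandK is not diffuse, and we claim no lower bound for it. The dimension must be large in terms of all other parameters, including $B$.

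## 3 Matching Methods

Algorithm 1 adds a shifted momentum term to the gradient differences of MARINA.

> **Algorithm 1**
>
> 1. **Input:** stepsize $\gamma$, momentum $a\in[0,1]$, number of iterations $K$, and one of the options below.
> 2. Synchronize to obtain $g^0=\nabla f(x^0)$.
> 3. For $k=0,\dots,K-2$:
>    - $x^{k+1}=x^k-\gamma g^k$;
>    - worker $i$ forms $v_i^k=\nabla f_i(x^{k+1})-\nabla f_i(x^k)+a\big(\nabla f_i(x^k)-h_i^k\big)$;
>    - $g^{k+1}=(1-a)g^k+\frac an\sum_ih_i^k+\frac1n\sum_i\mathcal Q(v_i^k)$.
> 4. **Output:** a uniformly random element $\hat x$ of $\{x^0,\dots,x^{K-1}\}$.

**Option I (periodic synchronization).** Take $a=0$. Whenever $k+1$ is a multiple of $\lceil K/S\rceil$, replace the compressed round by a synchronization and set $g^{k+1}=\nabla f(x^{k+1})$. This is MARINA with a fixed schedule.

**Option II (shifts learned in turns).** Take $a=q/(n(1+\omega))$ and $h_i^0=\nabla f_i(x^0)$. Each iteration has a second compressed round, in which the server picks one worker from each group uniformly at random. A picked worker submits $\nabla f_i(x^k)-h_i^k$, and the others submit zero. For the picked workers, set
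$$h_i^{k+1}=h_i^k+\tfrac1{1+\omega}\,\mathcal Q\big(\nabla f_i(x^k)-h_i^k\big).$$
The other shifts do not change. This is the shift update of DIANA, arranged so that it can be read from the group sums. The server stores the $n$ vectors $h_i^k-\nabla f_i(x^0)$ and sends each to its worker. Since a worker can recompute $\nabla f_i(x^0)$, it needs no state.

**Option III (common shift).** Take $h_i^k=g^k$ and $a=\min\{1,\,n\varepsilon^2/(8\omega\zeta^2)\}$. This is a centered form of compressed STORM increments.

**Theorem 3.1.** *Let Assumptions 1.1–1.3 hold with $T\ge1$ and $\zeta\ge\varepsilon$, and let $\mathcal Q$ be any quantization with parameter $\omega$. With suitable $\gamma$ and $K$, Algorithm 1 achieves $\mathbf E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ within*
$$\mathcal O\Big(T+\frac{\omega T^2}{nS}\Big),\qquad\mathcal O\Big(T+\frac{\omega T}{\sqrt q}\Big),\qquad\mathcal O\Big(T+\frac{\omega\zeta T}{n\varepsilon}\Big)$$
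*rounds under Options I, II and III, respectively. Option I synchronizes at most $S$ times, and the other two options synchronize once.*

*For large $d$, the messages can also be restricted to the range in Definition 1.3. The resulting method satisfies $\mathbf P(\|\nabla f(\hat x)\|>2\varepsilon)\le1/3$.*

The parameters and the proof are in Section C of the Appendix. The best of the three options matches Theorem 2.1, which proves (2).

# Appendix

## A Basic Facts and Auxiliary Results

### A.1 Information Inequalities

We use the chain rule for mutual information and two other standard facts (Cover & Thomas, 2006). First, for any distribution $R_V$ that depends only on $V$,
$$I(X;Y\mid V)\le\mathbf E\,\mathrm{KL}(P_{Y\mid X,V}\,\|\,R_V).\tag{4}$$
Second, the entropy power inequality states that independent random vectors $Y_i\in\mathbb R^d$ with finite entropies and variances satisfy
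$$e^{2\mathsf h(\sum_iY_i)/d}\ge\sum_ie^{2\mathsf h(Y_i)/d}.\tag{5}$$

We also need a bound on conditional means. If $s\sim\mathcal N(0,\lambda I)$ is independent of $V$, then for any $Y$,
$$\mathbf E\big\|\mathbf E[s\mid V,Y]\big\|^2\le2\lambda\,I(s;Y\mid V).\tag{6}$$
To see this, let $P$ be a distribution with mean $\mu$. The Donsker–Varadhan inequality with the test function $\langle\mu,\cdot\rangle/\lambda$ gives $\mathrm{KL}(P\|\mathcal N(0,\lambda I))\ge\|\mu\|^2/(2\lambda)$. Apply this to the law of $s$ given $(V,Y)$ and take expectations.

### A.2 Two Lemmas

**Lemma A.1 (Lemma 2 of Li et al., 2021).** *If $f$ is $L$-smooth and $x^+=x-\gamma g$ with $\gamma>0$, then*
$$f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^+-x\|^2+\frac\gamma2\|g-\nabla f(x)\|^2 .$$

Fix a nondecreasing $C^\infty$ function $\alpha$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. For $y\in\mathbb R^N$, define
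$$\Gamma_0(y)=\prod_{l=1}^N\cos\alpha(y_l),\qquad\Gamma_j(y)=\sin\alpha(y_j)\prod_{l>j}\cos\alpha(y_l)\quad(1\le j\le N).$$
The weight $\Gamma_j^2$ is a smooth indicator that $j$ is the last large coordinate of $y$.

**Lemma A.2.** *We have $\sum_{j=0}^N\Gamma_j^2=1$. Suppose that the values, gradients and Hessians of functions $\chi_1(y,w),\dots,\chi_N(y,w)$ have norm at most $M$ at some point. Then those of $\sum_{j=1}^N\Gamma_{j-1}(y)^2\chi_j(y,w)$ have norm at most $C_\alpha M$ at that point, where $C_\alpha$ depends only on $\alpha$.*

*Proof.* For $\vartheta\in\mathbb R^N$, define unit vectors by $\Sigma_0=1$ and $\Sigma_j=(\cos\vartheta_j\,\Sigma_{j-1},\ \sin\vartheta_j)$. Then $\Gamma(y)=\Sigma_N$ at $\vartheta_j=\alpha(y_j)$, which proves the first claim.

Differentiate in $\vartheta$ along a direction $v$, and put $V_j=\sum_{l\le j}v_l^2$. Since $\dot\Sigma_{j-1}\perp\Sigma_{j-1}$, induction gives
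$$\|\dot\Sigma_j\|^2=v_j^2+\cos^2\vartheta_j\,\|\dot\Sigma_{j-1}\|^2\le V_j .$$
The second derivative is
$$\ddot\Sigma_j=-v_j^2\Sigma_j+\big(\cos\vartheta_j\,\ddot\Sigma_{j-1}-2v_j\sin\vartheta_j\,\dot\Sigma_{j-1},\ 0\big).$$
If $\|\ddot\Sigma_{j-1}\|\le2V_{j-1}$, the Cauchy–Schwarz inequality yields
$$\|\ddot\Sigma_j\|\le v_j^2+\sqrt{4V_{j-1}^2+4v_j^2V_{j-1}}\le2V_j .$$
By the chain rule, the first two derivatives of $\Gamma$ along unit directions are bounded independently of $N$.

The sum in the lemma equals $\Gamma^\top\operatorname{diag}(\chi_1,\dots,\chi_N,0)\,\Gamma$. The diagonal matrix and its first two derivatives along unit directions have operator norm at most $M$. The product rule completes the proof. ∎

### A.3 The Sign Sketch Is Diffuse

For $x\neq0$, we have $\mathbf E[\operatorname{sign}(\langle\xi,x\rangle)\xi]=\sqrt{2/\pi}\,x/\|x\|$. Hence (3) is unbiased, and its variance is $(\pi d/2-1)\|x\|^2/J\le\omega\|x\|^2$.

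The component of $\mathcal Q(x)$ orthogonal to $x$ is Gaussian, with variance $\pi\|x\|^2/(2J)$ in each of $d-1$ directions. It is independent of the component along $x$. The latter is a sum of independent scaled half-normal variables, so its entropy is at least that of one summand, which is $\ln(\|x\|/J)+\mathcal O(1)$. For fixed $\omega$, we have $\pi/(2J)=(\omega/d)(1-\mathcal O(1/d))$. Adding the two entropies gives Definition 1.2 with an error of $\mathcal O(\ln d)$.

## B Missing Proofs for the Lower Bound

In Sections B.1–B.3, the symbols $o(\cdot)$ and $\mathcal O(\cdot)$ refer to $d\to\infty$ with all other parameters fixed. They are uniform over methods. Put $D=\lfloor d/2\rfloor$, so that $d\le3D$.

### B.1 The Cost of One Lock

Let $\sigma\ge1$. Let $\Lambda$ be the block-diagonal $n\times n$ matrix that has, for each group, the block
$$\sigma^{-2}\Big(I_b+\frac{b-1}b\mathbf 1\mathbf 1^\top\Big).$$
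Draw a key $\theta\sim\mathcal N(0,I_D/D)$. Draw shares $X_1,\dots,X_n\in\mathbb R^D$ so that the $D$ coordinate slices of $(X_i-\theta)_{i\le n}$ are independent $\mathcal N(0,(D\Lambda)^{-1})$ vectors, independent of $\theta$.

Each block has eigenvalue $b\sigma^{-2}$ on $\mathbf 1$ and eigenvalue $\sigma^{-2}$ on its orthogonal complement. With $\bar X=\frac1n\sum_iX_i$, it follows that
$$\Lambda_{ii}\le\frac2{\sigma^2},\qquad\mathbf E\|X_i-\theta\|^2\le\sigma^2,\qquad\mathbf E\|\bar X-\theta\|^2=\frac{\sigma^2q}{n^2}.\tag{7}$$

**Lemma B.1.** *Suppose that the workers perform $t\ge0$ compressed rounds with a diffuse quantization. Each then lists $B$ vectors in the unit ball of $\mathbb R^D$. Assume that the messages and the list of worker $i$ are deterministic functions of $X_i$ and of all earlier group sums. Then, for fixed $\delta>0$,*
$$\mathbf P\big(\langle\theta,w\rangle\ge\delta\text{ for some listed }w\big)\le\frac{2+8\sqrt{nt/\omega}}{\delta\sigma}+o(1).$$

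*Proof.* **Step 1: an extended transcript.** For a given round and group $G$, let $P_G=\sum_{i\in G}\|v_i\|^2$ and $Y_G=\sum_{i\in G}\mathcal Q(v_i)$. Let $\tilde P_G$ be $P_G$ rounded up to an integer power of $1+1/d$, with $\tilde P_G=0$ if $P_G=0$. Because of the limit on the range of the messages, $\tilde P_G$ takes $\mathcal O(d^2)$ values.

Let $\Pi$ be the following sequence of items. For each round and each group in turn, it contains $\tilde P_G$ and then $Y_G$. After that, it contains one flag for each worker. The flag is the position of the first vector in that worker's list with $\langle\theta,w\rangle\ge\delta$, or $0$ if there is none.

Let $i^*$ be the first worker with a nonzero flag, $G^*$ its group, and $\hat w$ the flagged vector. If all flags are zero, put $i^*=1$ and $\hat w=0$. Then $i^*$ is a function of $\Pi$, and $\hat w$ is a function of $(\Pi,X_{i^*})$. The probability in the lemma is at most $\mathbf E\langle\theta,\hat w\rangle/\delta$.

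**Step 2: information about single shares.** Let $X_{-i}$ denote all shares except $X_i$, and put $I_i=I(X_i;\Pi\mid\theta,X_{-i})$. Expand $I_i$ by the chain rule. The discrete items contribute $\mathcal O(\ln d)$ in total. The sums of groups that do not contain $i$ contribute nothing, and neither do sums with $\tilde P_G=0$.

Now consider a sum $Y_G$ with $i\in G$ and $\tilde P_G>0$. Condition on $\theta$, all shares and all earlier items. By Definition 1.2 and (5), the entropy of $Y_G$ is at least $\frac d2\ln(2\pi e\,\omega P_G/d)-o(d)$. We apply (4) with the reference distribution
$$\mathcal N\Big(\sum_{l\in G\setminus\{i\}}v_l,\ \frac{\omega\tilde P_G}{d}I\Big),$$
which is determined by $X_{-i}$ and the earlier items. The divergence is at most
$$-\frac d2\ln\frac{2\pi e\,\omega P_G}d+\frac d2\ln\frac{2\pi\omega\tilde P_G}d+\frac{d\,(\|v_i\|^2+\omega P_G)}{2\omega\tilde P_G}+o(d)\ \le\ \frac d{2\omega}\cdot\frac{\|v_i\|^2}{P_G}+o(d).$$
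The fractions $\|v_i\|^2/P_G$ add up to one in each group. Therefore
$$\sum_{i=1}^nI_i\le\frac{qtd}{2\omega}+o(d).\tag{8}$$

**Step 3: scores.** Define $s_i=D\sum_l\Lambda_{il}(X_l-\theta)$. In each coordinate, the covariance of $s_i$ with $X_l$ is $1$ for $l=i$ and $0$ otherwise. Hence $s_i\sim\mathcal N(0,D\Lambda_{ii}I_D)$ is independent of $(\theta,X_{-i})$.

Put $\mu_i=\mathbf E[s_i\mid\theta,X_{-i},\Pi]$. By (6), (7) and (8),
$$V:=b\sum_i\mathbf E\|\mu_i\|^2\le\frac{4bD}{\sigma^2}\Big(\frac{qtd}{2\omega}+o(d)\Big)\le D^2\Big(\frac{6nt}{\omega\sigma^2}+o(1)\Big).\tag{9}$$

The Gaussian vector $W=D\theta-\sum_is_i$ is uncorrelated with every share. It is therefore independent of the shares and of all listed vectors. Its coordinates are independent and have variance $\mathcal O(D)$. Since $\hat w$ is zero or one of $nB$ listed vectors, $\mathbf E|\langle W,\hat w\rangle|=\mathcal O(\sqrt D)$. Thus
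$$D\,\mathbf E\langle\theta,\hat w\rangle\le\mathbf E\Big\langle\sum_is_i,\hat w\Big\rangle+o(D).\tag{10}$$

**Step 4: different groups are orthogonal.** Let $M_G=\mathbf E[\sum_{i\in G}s_i\mid\theta,\Pi]$. The tower property and Jensen's inequality give $\sum_G\mathbf E\|M_G\|^2\le V$.

Given $\theta$, the shares of different groups are independent. Reveal the items of $\Pi$ one at a time. The conditional law of each item depends only on $\theta$, the earlier items and the shares of one group. By induction, the groups remain conditionally independent, and each item changes the conditional law of its own group only.

Consequently, the Doob martingales that end at the vectors $M_G$ start at zero, and at most one of them moves at each step. This gives $\mathbf E\langle M_G,M_{G'}\rangle=0$ for $G\ne G'$, and hence $\mathbf E\|\sum_GM_G\|^2\le V$.

**Step 5: conclusion.** We split the sum in (10) into three parts. For the groups other than $G^*$, conditional independence given $(\theta,\Pi)$ yields
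$$\mathbf E\Big\langle\sum_{i\notin G^*}s_i,\hat w\Big\rangle=\mathbf E\Big\langle\sum_{G\ne G^*}M_G,\hat w\Big\rangle\le\mathbf E\Big\|\sum_GM_G\Big\|+\mathbf E\max_G\|M_G\|\le2\sqrt V .$$
For each $i$, the vector $\hat w\,\mathbf 1\{i\in G^*\setminus\{i^*\}\}$ is a function of $(\Pi,X_{-i})$. We may therefore replace $s_i$ by $\mu_i$ in the second part:
$$\mathbf E\Big\langle\sum_{i\in G^*\setminus\{i^*\}}s_i,\hat w\Big\rangle\le\mathbf E\max_G\sum_{i\in G}\|\mu_i\|\le\sqrt V .$$
Finally, $\|s_i\|^2/(D\Lambda_{ii})$ is a $\chi^2_D$ variable. By (7),
$$\mathbf E\langle s_{i^*},\hat w\rangle\le\mathbf E\max_i\|s_i\|\le(\sqrt2+o(1))\,D/\sigma .$$
Insert these three bounds and (9) into (10), and use $3\sqrt6<8$. ∎

### B.2 The Hard Functions

Let $1\le\sigma\le n/\sqrt q$ and $N\ge1$. Draw $N$ independent copies $(\theta_j,X_{1j},\dots,X_{nj})$ of the key and its shares. Independently, draw a uniformly random matrix $U=(u_1,\dots,u_N)$ with orthonormal columns in $\mathbb R^{d-D}$.

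Call the draw *regular* if, for all $i$ and $j$,
$$\|\theta_j\|\le2,\qquad\|\bar X_j\|\le2,\qquad\|X_{ij}\|\le2\sigma,\qquad\langle\bar X_j,\theta_j\rangle\ge\tfrac12 .$$
By (7) and the law of large numbers, the draw is regular with probability $1-o(1)$.

We use the following $C^\infty$ functions.

- The function $\beta=\sin\alpha$ is nondecreasing. It equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- The function $\psi\le0$ is nonincreasing, its derivative has compact support, and $\psi'=-2$ on $[-1,1]$.
- The function $\phi$ is nondecreasing, zero on $(-\infty,\frac12]$ and constant on $[3,\infty)$. Its slope on $[1,2]$ is fixed below.
- The map $\rho_r(x)=\cos(\alpha(\|x\|^2/r^2))\,x$ is the identity on the ball of radius $r$, and $\|\rho_r\|\le2r$. Its first and second derivatives have norms at most $C_\rho$ and $C_\rho/r$, where $C_\rho$ is a numerical constant.

For $y\in\mathbb R^N$ and $w\in\mathbb R^D$, put
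$$\Psi_i(y,w)=\sum_{j=1}^N\Gamma_{j-1}(y)^2\Big[\beta(\langle\theta_j,w\rangle)\,\psi(y_j)-6\langle X_{ij},w\rangle\Big].$$
For $x=(z,w)\in\mathbb R^{d-D}\times\mathbb R^D$, write $y(x)=U^\top\rho_R(z)$ and define
$$F_i(x)=\frac12\|x\|^2-\sum_{j=1}^N\phi(y_j(x))+\Psi_i\big(y(x),\rho_r(w)\big).\tag{11}$$
Let $\Psi$ and $F$ be the averages over $i$. They are given by the same formulas with $\bar X_j$ in place of $X_{ij}$.

We choose $r$, $\phi$ and $R$ in this order. The bounds below hold for every regular draw, and $C_1,C_2,C_3$ are numerical constants.

1. The weights $\Gamma_{j-1}^2$ sum to at most one, so $\|\nabla_w\Psi\|\le C_1$ everywhere. Set $r=C_\rho C_1+1$.
2. By Lemma A.2, $\|\nabla_y\Psi\|\le C_2$ whenever $\|w\|\le2r$. Choose $\phi$ with $\phi'\ge C_2+3$ on $[1,2]$.
3. For $\|w\|\le2r$, the $y$-gradient of $\Psi-\sum_j\phi(y_j)$ has norm at most $C_3\sqrt N$. Set $R=(C_\rho C_3+1)\sqrt N$.

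**Lemma B.2.** *There is a numerical constant $C_0\ge1$ such that every regular draw has the following properties.*

1. *Each $F_i$ is $C_0\sigma$-smooth, and $\|\nabla F_i-\nabla F\|\le C_0\sigma$ everywhere.*
2. *$F(0)-\inf F\le C_0N$.*
3. *If $y_N(x)<\frac12$, then $\|\nabla F(x)\|\ge\frac12$.*

*Proof.* For $\|w\|\le2r$, each bracket in $\Psi_i$ has value, gradient and Hessian bounded by a constant times $\sigma$. By Lemma A.2 and the chain rule, the same holds for the last term of (11). This is the only term that depends on $i$.

The function $\sum_j\phi(y_j)$ has a bounded Hessian in $y$ and a gradient of norm at most $\|\phi'\|_\infty\sqrt N$. The second derivative of $\rho_R$ is at most $C_\rho/\sqrt N$, so the middle term of (11) has a bounded Hessian in $x$. This proves property 1. Property 2 holds because $|F(x)-\frac12\|x\|^2|$ is at most a constant times $N$.

We turn to property 3. If $\|w\|\ge r$, then $\|\nabla_wF\|\ge r-C_\rho C_1=1$. If $\|z\|\ge R$, then $\|\nabla_zF\|\ge\sqrt N$. In the remaining case, both $\rho_r$ and $\rho_R$ act as the identity near $x$.

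If some coordinate $y_l$ lies in $[1,2]$, then
$$\langle u_l,\nabla_zF\rangle=y_l-\phi'(y_l)+\partial_{y_l}\Psi\le2-(C_2+3)+C_2=-1 .$$
Otherwise, let $j-1$ be the last index with $y_{j-1}>2$, and take $j=1$ if there is none. Since $y_N<\frac12$, we have $j\le N$ and $y_j<1$. Near $x$, the weight $\Gamma_{j-1}$ equals one and all other weights vanish. There are two cases.

- If $\langle\theta_j,w\rangle\ge2$, then $\langle u_j,\nabla_zF\rangle\le y_j+\psi'(y_j)\le-1$.
- If $\langle\theta_j,w\rangle<2$, then $\beta'\ge0$ and $\psi\le0$ give $\langle\theta_j,\nabla_wF\rangle\le\langle\theta_j,w\rangle-6\langle\bar X_j,\theta_j\rangle\le-1$.

Since $\|u_j\|=1$ and $\|\theta_j\|\le2$, property 3 follows. ∎

For $1\le j\le N+1$, define $F_i^j$ by setting $u_l=0$ and $\theta_l=0$ for all $l\ge j$ in (11). The terms of $\Psi_i$ with index above $j$ then vanish. So $F_i^j$ depends only on $X_{ij}$ and on the triples $(u_l,\theta_l,X_{il})$ with $l<j$.

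We say that $x=(z,w)$ *opens lock $j$* if $\langle\theta_j,\rho_r(w)\rangle\ge1$.

**Lemma B.3.** *Let $j\le N$, and suppose that $y_l(x)<\frac12$ for all $l\ge j$. Then $F_i=F_i^{j+1}$ near $x$. If $x$ does not open lock $j$, then also $F_i=F_i^j$ near $x$.*

*Proof.* Near $x$, we have $\phi(y_l)=\alpha(y_l)=0$ for all $l\ge j$. Hence the three functions have the same $\phi$-terms and the same weights $\Gamma$. All terms of $\Psi_i$ with index above $j$ vanish, which gives $F_i=F_i^{j+1}$. Moreover,
$$F_i-F_i^j=\Gamma_{j-1}^2\,\beta\big(\langle\theta_j,\rho_r(w)\rangle\big)\,\psi(y_j).$$
This is zero near $x$ if $\langle\theta_j,\rho_r(w)\rangle<1$. ∎

### B.3 Proof of Theorem 2.1

**Constants.** Put $\delta=1/(2r)$, $\sigma_0=40/\delta$ and $c_1=(\delta/160)^2$, and set $C=100C_0^2\sigma_0$. Since $\nu\ge C$, we can choose
$$\sigma\in\Big[\sigma_0,\ \frac{\nu}{100C_0^2}\Big],\qquad N=\Big\lfloor\frac T{25C_0^2\sigma}\Big\rfloor,\qquad t=\Big\lfloor\frac{c_1\omega\sigma^2}n\Big\rfloor .$$
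Then $1\le\sigma\le n/\sqrt q$, $N\ge4S$ and $N\ge T/(50C_0^2\sigma)$. The bound in Lemma B.1 is at most $\frac1{10}+o(1)$, which is below $\frac18$ for large $d$.

**Scaling.** Let $\ell=L/(C_0\sigma)$ and
$$f_i(x)=\frac{25\varepsilon^2}{\ell}\,F_i\Big(\frac{\ell x}{5\varepsilon}\Big).$$
For a regular draw, Lemma B.2 shows that each $f_i$ is $L$-smooth. The gap is at most $25\varepsilon^2C_0^2\sigma N/L\le\Delta_0$, and the dissimilarity is at most $5\varepsilon C_0\sigma\le\zeta$. Also, $\|\nabla F\|\ge\frac12$ implies $\|\nabla f\|>2\varepsilon$ at the corresponding point. An oracle for $f_i$ is equivalent to one for $F_i$, so we describe queries and the output in the coordinates of $F$.

**An idealized run.** Within each round, order the queries by worker, and then by time. Keep a counter $j$, which starts at $1$. When a query opens lock $j$, increase the counter by one. Answer every query of worker $i$ using $F_i^j$, where $j$ is the counter after this possible increase. Once the counter reaches $N+1$, it stays there.

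Fix $l\le N$. Every query issued while the counter is at most $l$ is computed without using $u_l,\dots,u_N$. The same is true of the output if the counter ends at a value of at most $l$. Given $u_1,\dots,u_{l-1}$ and all randomness other than $U$, the vector $u_l$ is uniform on the unit sphere of a subspace of dimension at least $d-D-N$. By Chebyshev's inequality, each such point has $y_l\ge\frac12$ with probability at most $16R^2/(d-D-N)$.

Take a union bound over $l$ and over at most $nB+1$ points. With probability $1-o(1)$, each query and the output satisfy $y_l<\frac12$ for every $l\ge j$, where $j$ is the counter when the point is issued. On this event, Lemma B.3 and induction over the queries show that the idealized run coincides with the true run.

**Most locks are expensive.** Phase $j$ of the idealized run is the period during which the counter equals $j$. Call it *cheap* if it starts and ends, and if it contains no synchronization and at most $t$ compressed transmissions. We claim that each phase $j\le N$ is cheap with probability at most $\frac18$.

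Condition on the method's own randomness, on $U$, on the keys and shares with index below $j$, and on the run up to the start of phase $j$. These data are independent of $(\theta_j,X_{1j},\dots,X_{nj})$ and of the later randomness of $\mathcal Q$.

Continue the run with the counter frozen at $j$. Stop just before the first synchronization, just before compressed transmission number $t+1$, or at the end of the method, whichever comes first. Pad with zero messages and zero queries if necessary. In this continuation, everything that worker $i$ does is a function of $X_{ij}$ and the earlier group sums.

The continuation agrees with the idealized run up to and including the first query that opens lock $j$. So if the phase is cheap, some query $(z,w)$ of the continuation satisfies $\langle\theta_j,\rho_r(w)/(2r)\rangle\ge\delta$. Lemma B.1, applied to the vectors $\rho_r(w)/(2r)$, proves the claim.

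**Counting rounds.** By Markov's inequality, with probability at least $\frac34$ fewer than $N/2$ phases are cheap. Suppose that this happens and that all $N$ locks are opened. At most $S\le N/4$ phases contain a synchronization. Hence more than $N/4$ phases contain at least $t+1$ compressed transmissions each.

Now assume that $K\le N(t+1)/4$. Then, with probability at least $\frac34$, the counter ends at a value of at most $N$. It follows that, with probability at least $\frac34-o(1)$, the draw is regular and the output of the true run has $y_N<\frac12$. In that case $\|\nabla f(\hat x)\|>2\varepsilon$, by Lemma B.2. For large $d$, averaging gives a regular draw on which the method fails with probability at least $\frac23$.

Finally,
$$\frac{N(t+1)}4\ge\frac T{200C_0^2}\max\Big\{\frac1\sigma,\ \frac{c_1\omega\sigma}n\Big\}.$$
The choice $\sigma=\sigma_0$ makes the right-hand side at least a numerical constant times $T$. The choice $\sigma=\nu/(100C_0^2)$ makes it at least a numerical constant times $\omega\nu T/n$. The better of the two choices proves the theorem. ∎

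### B.4 Proofs of the Corollaries

*Proof of Corollary 2.1.* Put $S=1+\lfloor pK\rfloor$, and note that $n/\sqrt q\ge\sqrt n\ge C$. If $T/S\ge n/\sqrt q$, Theorem 2.1 gives $K=\Omega(T(1+\omega/\sqrt q))$.

Otherwise $\nu=T/S$. Since $T\ge n$, we have $S\ge2$, and hence $S\le2pK$. If $\nu<C$, then $K\ge T/(2Cp)$. If $\nu\ge C$, the theorem gives $K\ge cT$ and $K\ge c\,\omega T^2/(2npK)$. Together these imply $K=\Omega(T(1+\sqrt{\omega/(pn)}))$. ∎

*Proof of Corollary 2.2.* By Theorem 2.1, either $\nu<C$ or $c\,\omega\nu T/n\le C'\omega T/\sqrt n$. In both cases $\nu\le C''\sqrt n$, where $C''=\max\{C,C'/c\}$. Take $c'=1/(2C'')^2$. Then $n/\sqrt q\ge2C''\sqrt n$, so $\nu=T/S$. Therefore $S\ge T/(C''\sqrt n)\ge c'T/\sqrt n$. ∎

## C Missing Proofs for the Matching Methods

*Proof of Theorem 3.1.* Put $x^K=x^{K-1}-\gamma g^{K-1}$ and $e^k=g^k-\nabla f(x^k)$. With sums over $0\le k<K$, define
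$$\mathcal E=\sum_k\mathbf E\|e^k\|^2,\qquad\mathcal X=\sum_k\mathbf E\|x^{k+1}-x^k\|^2,\qquad\mathcal H=\sum_k\frac1n\sum_i\mathbf E\|\nabla f_i(x^k)-h_i^k\|^2 .$$
All three are finite, by induction on $k$. For each option, we will find $A,\eta\ge0$ such that
$$\mathcal E\le AL^2\mathcal X+\eta K\varepsilon^2 .\tag{12}$$
Take $\gamma^{-1}=L(1+\sqrt A)$, so that $\gamma^{-2}-L\gamma^{-1}\ge AL^2$. Summing Lemma A.1 over $k$ and using (12) gives
$$\mathbf E\|\nabla f(\hat x)\|^2\le\Big(\frac{2T(1+\sqrt A)}K+\eta\Big)\varepsilon^2 .\tag{13}$$

We have $e^0=0$. An iteration without synchronization satisfies
$$e^{k+1}=(1-a)e^k+\frac1n\sum_i\big(\mathcal Q(v_i^k)-v_i^k\big).$$
The calls to $\mathcal Q$ are unbiased and independent, so
$$\mathbf E\|e^{k+1}\|^2\le(1-a)\,\mathbf E\|e^k\|^2+\frac\omega{n^2}\sum_i\mathbf E\|v_i^k\|^2 .\tag{14}$$
For Options II and III, we sum (14) and apply Minkowski's inequality to obtain
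$$a\,\mathcal E\le\frac\omega n\big(L\sqrt{\mathcal X}+a\sqrt{\mathcal H}\big)^2 .\tag{15}$$

**Option I.** By (14), $\mathbf E\|e^k\|^2$ is at most $\omega L^2/n$ times the sum of the expected squared steps since the last synchronization. Each step appears in at most $\lceil K/S\rceil-1\le K/S$ such sums. So (12) holds with $A=\omega K/(nS)$ and $\eta=0$. By (13), it suffices to take
$$K=\big\lceil\max\{4T,\ 16\omega T^2/(nS)\}\big\rceil .$$
At most $S$ of the indices $0,\dots,K-1$ are multiples of $\lceil K/S\rceil$, so the synchronization budget is respected.

**Option II.** Definition 1.1 implies
$$\mathbf E\big\|v-\tfrac1{1+\omega}\mathcal Q(v)\big\|^2\le\big(1-\tfrac1{1+\omega}\big)\|v\|^2 .$$
Each worker is picked with probability $q/n$, and therefore
$$\mathbf E\|\nabla f_i(x^k)-h_i^{k+1}\|^2\le(1-a)\,\mathbf E\|\nabla f_i(x^k)-h_i^k\|^2 .$$
The initial shift errors are zero, so Minkowski's inequality gives $\sqrt{\mathcal H}\le\sqrt{(1-a)\mathcal H}+L\sqrt{\mathcal X}$. Since $1-\sqrt{1-a}\ge a/2$, we get $a\sqrt{\mathcal H}\le2L\sqrt{\mathcal X}$.

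By (15), inequality (12) holds with $A=9\omega(1+\omega)/q$ and $\eta=0$. Take $K=\lceil2T(1+\sqrt A)\rceil$. The number of rounds is at most $2K=\mathcal O(T+\omega T/\sqrt q)$.

**Option III.** Here $\nabla f_i(x^k)-h_i^k=(\nabla f_i(x^k)-\nabla f(x^k))-e^k$, and the first term averages to zero over $i$. Hence $\mathcal H\le K\zeta^2+\mathcal E$. The choice of $a$ gives $2\omega a/n\le\varepsilon^2/(4\zeta^2)\le\frac14$. Thus (15) implies
$$\mathcal E\le\frac{2\omega}{na}L^2\mathcal X+\frac{K\varepsilon^2}4+\frac{\mathcal E}4 .$$
So (12) holds with $\eta=\frac13$ and
$$A=\frac{3\omega}{na}=\max\Big\{\frac{3\omega}n,\ \frac{24\,\omega^2\zeta^2}{n^2\varepsilon^2}\Big\}.$$
Take $K=\lceil3T(1+\sqrt A)\rceil$. Since $\sqrt{\omega/n}\le1+\omega\zeta/(n\varepsilon)$, this is $\mathcal O(T+\omega\zeta T/(n\varepsilon))$.

**The range of the messages.** Suppose that $0<\|v\|<2^{-d}$. The worker then submits $2^{-d}v/\|v\|$ with probability $2^d\|v\|$, and zero otherwise. The compressed message is still an unbiased estimate of $v$, and its variance is at most $(1+\omega)4^{-d}$. With all other parameters fixed, this adds $o(1)$ to the right-hand side of (13) as $d\to\infty$.

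Next, $\|g^0\|^2\le2L\Delta_0$. By induction over the $K$ iterations, the second moments of all messages are bounded independently of $d$. So the probability that some message has norm above $2^d$ is $o(1)$. Replacing such messages by zero changes the run only on that event. Markov's inequality now gives
$$\mathbf P\big(\|\nabla f(\hat x)\|>2\varepsilon\big)\le\tfrac14+o(1)\le\tfrac13$$
for all sufficiently large $d$. ∎
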